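# Responsive Consensus without Block Rewards: Sharp Limits on Whales and Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A responsive consensus protocol produces blocks as fast as the network allows, but maximal extractable value (MEV) pays validators to be slow. Alpturer, Babel and Saraf restore prompt proposals with a block reward that outweighs the gain from waiting. We study what is possible with no such reward.

We consider leader-based protocols with $n$ validators and a two-thirds quorum. Latencies are fixed, unknown, symmetric, lie in $[1,R]$ and obey the triangle inequality. The deviators are *whales*: groups of co-located validators that can delay any message and falsify any report.

Suppose a round of length $x$ yields MEV proportional to $x^\gamma$, with $\gamma>1$. For large $R$ and $n/\ln R$, we show that the largest whale an unsubsidized responsive protocol can resist has size
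$$(1\pm\varepsilon)\,\frac{n}{3(\gamma-1)\ln R}.$$
The impossibility allows any leader schedule and any zero-sum transfers that leave no validator with a loss. The matching protocol makes no payments and does not know the scale of MEV. Its rounds last a constant multiple, depending on $\gamma$ and $\varepsilon$, of the largest latency.

For linear MEV the obstacle is fairness. An incentive-compatible, payment-free protocol that changes leader within $K$ times the largest latency must, on some network, give one validator $R^{1/K}$ times the income of another. Keeping incomes within a factor $1+\varepsilon$ therefore needs $K\ge\varepsilon^{-1}\ln R$. For $\varepsilon\le1/4$ we match this within a constant factor, against every whale with less than a third of the stake.

## 1 Introduction

Optimistically responsive protocols [PS18, YMR+19] have round times that follow the actual network delay rather than a worst-case bound. On a blockchain, a leader who waits collects more MEV, so validators play *timing games* [SST+23, ÖKV+23].

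Alpturer, Babel and Saraf [ABS25] modeled this conflict for responsive protocols. They let validators vote on each round's duration and pay the leader a reward that decreases in the vote. Prompt proposing is then an equilibrium, provided that the maximum reward for a block exceeds the MEV that accrues over a whole timeout.

Their solution needs a subsidy calibrated to MEV, and it widens the income gap between well and poorly connected validators. They also consider replacing the reward by changes to leader election. There, validators gain by making rivals look slow, and an equilibrium is obtained only when no vote can be pivotal. This leaves open a basic question: **can a protocol be responsive without paying for it, and at what cost in coalition resistance and fairness?**

The answer depends on the shape of MEV. If MEV is proportional to the round time, delay only moves income between validators. If it is superlinear, the validators as a group earn more on a slow chain. This case arises in practice: when blocks are fast, arbitrage against a fee-charging market maker grows as $x^{3/2}$ per block [MMR24].

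### 1.1 Overview of results

All results are in the model of Section 3, which has fixed, unknown metric latencies in $[1,R]$ and co-located whales. As in [ABS25], each block takes all the MEV accrued since the previous one. We write $\delta$ for the largest actual latency and $f$ for the whale size.

**A speed limit.** Let MEV be $\mu x^\gamma$ with $\gamma>1$. An unsubsidized protocol that resists whales of size $f$, with $2\le f\le 2n/3$, cannot guarantee rounds shorter than
$$R\,\exp\!\Big(-\frac{\lceil n/3\rceil}{(\gamma-1)(f-1)}\Big),$$
even when every latency is $1$ (Corollary 5.2).

**A matching protocol.** For every $\varepsilon>0$ and all sufficiently small $f/n$, a protocol with no payments resists such whales and has rounds of length
$$O_{\gamma,\varepsilon}\Big(\delta+R\,\exp\!\Big(-\frac{(1-\varepsilon)\,n/3}{(\gamma-1)f}\Big)\Big)$$
(Theorem 5.4). It uses only leader election and pacing. Truthful reporting and punctual proposing form an exact Nash equilibrium on every network. Together the two bounds give the threshold in the abstract.

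**Fairness.** Let MEV be $\mu x$, and consider payment-free protocols that resist single deviators and change leader within time $K\delta$. For $K\ge24$ and $n=\Omega(\log R)$, the best worst-case ratio between two validators' incomes is $R^{\Theta(1/K)}$ (Theorems 6.1 and 6.2). Incomes within a factor $1+\varepsilon$ are possible with $K=24\varepsilon^{-1}\ln R$, against all whales smaller than $n/3$ (Theorem 6.3).

### 1.2 Related work

**Timing incentives.** The closest work is [ABS25], from which we take time-averaged utilities, whales and the fairness measure. Their latencies are random with public distributions, and their validators may delay proposals and misreport durations. Our latencies are deterministic but unknown, and consensus votes may be delayed too. Neither model contains the other. Timing games with several competing proposers are studied in [RDG26, AAG+26]; we keep one leader per round.

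**Measuring latency.** Prime [ACKL11] derives deadlines for the leader from measured round trips. AWARE [BRSB20] chooses leaders and voting weights from a reported latency matrix, using the larger of the two reports for each link. We use both ideas. Leader-reputation schemes [CGK+22, TKSK24] demote validators that perform badly. These systems address faults, and do not analyze validators who profit from slowness.

**Collusion and budgets.** Marsh and Ranchal-Pedrosa [MR26], following Holmström [H82], compute the bounty needed to stop a coalition from delaying one threshold task. We have no outside budget, and the protocol does not know what completion time is feasible. Our impossibility is similar in spirit to the side-contract impossibilities for fee mechanisms [CS23].

**Geography.** Recent papers [BMX26, MPRS26] study where proposers locate under particular designs. Our fairness bound holds for a whole class of protocols. Its proof combines the shifting technique from clock synchronization [LL84] with an information-rent argument [M81].

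### 1.3 Roadmap

Sections 2 and 3 give background and the model. Section 4 introduces a family of payment-free protocols. Section 5 treats whales under superlinear MEV, and Section 6 treats fairness. Sections 7 and 8 discuss consequences and open problems. The proofs are in Appendices A–C.

## 2 Preliminaries

**Chained consensus.** There are $n\ge4$ validators, each holding one unit of stake. The quorum size is $c=\lfloor 2n/3\rfloor+1$, so $n-c+1=\lceil n/3\rceil$. In round $r$, a leader $i_r$ *seals* a block at time $t_r$ by fixing its contents and signing it. It may do so only after receiving votes for the previous block from $c$ validators, each cast after the voter received that block. Messages may be relayed. The *round time* is $t_r-t_{r-1}$.

**Broadcast.** We use the protocol of Dolev and Strong [DS83]. Assume signatures, a known delay bound $R$ and at most $f$ deviators. Within time $(f+1)R$, all non-deviators output the same value, and this is the sender's value if the sender does not deviate.

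**Random walks.** Let $F$ be a symmetric matrix on at least two points, zero on the diagonal and positive elsewhere. Consider the walk that moves from $i$ to $j$ with probability proportional to $F_{ij}$. Almost surely it takes the step $(i,j)$ with limiting frequency $F_{ij}/\sum_{k,l}F_{kl}$.

## 3 Model

**Networks.** Fix $R\ge3$. A *network* is a symmetric matrix $\ell\in[1,R]^{n\times n}$ with $\ell_{ii}=1$ that obeys the triangle inequality. A message from $i$ to $j$ takes time $\ell_{ij}$. Thus $R$ is the ratio between the worst-case delay bound and the shortest possible hop. Let $\delta=\max_{i,j}\ell_{ij}$.

**Protocols.** A protocol gives each validator a program, possibly randomized, that knows $R$ but not $\ell$. The programs must build an infinite chain as in Section 2. Otherwise they may exchange any messages, choose leaders in any way, and assign payments or fines based on what they observe.

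### 3.1 Formal game

A *whale* is a set $C$ of validators with identical rows in $\ell$, controlled by one entity. The other validators are *outsiders*.

> **Timing game**
> 1. A network $\ell$ and a whale $C$ are fixed. The whale knows $\ell$.
> 2. Outsiders follow the protocol. The whale may delay or drop any of its messages, send false reports, and choose when to seal its blocks.
> 3. The leader of round $r$ earns MEV $M(t_r-t_{r-1})$. Validators also receive any payments that the protocol assigns.

**Assumptions.**

(a) Clocks are synchronized and signatures are unforgeable. There is a public randomness beacon whose value for time $t$ is unknown before $t$.

(b) No validator signs two blocks for one round.

(c) Each block takes all the MEV accrued when it is sealed.

(d) The programs do not inspect transactions, so they do not observe MEV.

### 3.2 Utilities and coalitions

**MEV.** For $\gamma\ge1$, let $\mathcal M_\gamma$ be the set of positive nondecreasing functions $M$ on $(0,\infty)$ for which $M(x)/x^\gamma$ is nonincreasing. It contains $\mu x^\gamma+\mu_0$ and $\mu x+\mu_0$ for all $\mu>0$ and $\mu_0\ge0$. We write $\eta=\gamma-1$.

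**Utility.** Let $U_i(\ell)$ be the expected long-run income of $i$ per unit time when everyone follows the protocol. Let $I(\ell)$, the *issuance*, be the expected long-run rate of total net payments. We assume that the long-run rates of MEV and of payments exist almost surely in these executions and are integrable. A deviating whale receives the expected limit superior of its income per unit time.

**Definition 3.1 (whale-proof).** A protocol is *$f$-whale-proof* for $M$ if, on every network, no whale $C$ with $|C|\le f$ can obtain more than $\sum_{i\in C}U_i(\ell)$.

Following the protocol is then a Nash equilibrium however the stake is divided among whales of size at most $f$.

**Definition 3.2 (responsive).** A protocol is *$K$-responsive* if, on every network, rounds last at most $K\delta$ when everyone follows it.

All such time bounds are required almost surely, with finitely many exceptions allowed for setup.

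**Definition 3.3 (subsidy).** A protocol is *unsubsidized* if, on every network, $I(\ell)=0$ and $U_i(\ell)\ge0$ for all $i$. It is *payment-free* if it makes no payments at all.

## 4 Early-proposing equilibria without payments

Fix $f\le n-c$. A *schedule rule* takes a symmetric matrix with entries in $[1,R]$. It returns symmetric *frequencies* $F_{ij}>0$ and *gaps* $g_{ij}>0$ for $i\ne j$, with $F_{ii}=0$. We require
$$g_{ij}\ge5(\rho_i+\rho_j),\tag{1}$$
where $\rho_i$ is the $(c+f)$-th smallest entry of row $i$. Hatted quantities are computed from the reported matrix $\hat\ell$, and unhatted ones from the true network.

> **Scheduled protocol**
> 1. *Measure.* Each validator times the signed echo of a fresh nonce from every other validator and broadcasts the halved round-trip times. Let $\hat\ell_{ij}$ be the larger of the two reports on link $ij$, clipped to $[1,R]$. A missing value counts as $R$, and $\hat\ell_{ii}=1$. The active set is $A=[n]$.
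> 2. *Schedule.* Using the beacon, draw the leaders by the random walk on $A$ with weights $\hat F$. Round $r$ is due at $\theta_r=\theta_{r-1}+\hat g_{i_{r-1}i_r}$. A valid block contains $c$ votes for its parent and the beacon value for $\theta_r$. The leader seals it as soon as it can and sends it to everyone.
> 3. *Vote.* On first receiving a valid block, validator $j$ forwards it to everyone with its vote. It records a *complaint* if the block has not arrived by $\theta_r+\hat\ell_{i_rj}$.
> 4. *Audit.* At regular intervals, validators broadcast their complaints about rounds whose deadlines have all passed. If some round since the last restart has more than $f$ complaints, remove the leader of the earliest such round from $A$. The validators then broadcast their highest certified blocks and restart step 2 from the highest, at a common time.

Audits run in parallel with the chain. If everyone follows the protocol, then $\hat\ell=\ell$, nobody complains, and
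$$U_k(\ell)=\frac{\sum_hF_{hk}M(g_{hk})}{\sum_{i,j}F_{ij}g_{ij}}.\tag{2}$$

In the long run a whale has only three options. It can overstate its links, it can get its own members removed, and it can use overstated links to seal late without being noticed.

**Lemma 4.1.** Let $M$ be nondecreasing, and let a whale $C$ with $|C|\le f$ use any strategy. Then $\hat\ell\ge\ell$, with equality on links between outsiders, and no outsider is ever removed. Let $A$ be the final active set. For $k\in C$, let $\lambda_k$ be the $(n-2f)$-th largest of the numbers $\hat\ell_{kj}-\ell_{kj}$, $j\in[n]$. Almost surely, the whale's long-run income rate is at most
$$\frac{\sum_{k\in C\cap A}\sum_{h\in A}\hat F_{hk}\,M(\hat g_{hk}+\lambda_k)}{\sum_{i,j\in A}\hat F_{ij}\hat g_{ij}}.\tag{3}$$

It remains to choose schedule rules under which (3) never exceeds the whale's honest income.

## 5 Coalition resistance

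### 5.1 A limit for every protocol

For $S\subseteq[n]$, let $\ell^S$ be the network in which a link between distinct validators has latency $R$ if it touches $S$, and latency $1$ otherwise. We call the members of $S$ *slow* and the others *fast*.

**Theorem 5.1.** Let $M(x)=\mu x^\gamma$ with $\gamma>1$, and let $2\le f\le c$. Consider an $f$-whale-proof protocol in which issuance and all utilities are nonnegative on every network. For each $0\le k\le n-c$ there is a set $S$ of size $k$ with
$$\sum_iU_i(\ell^S)\ \ge\ \Big(1-\frac kn\Big)\Big(1-\frac1f\Big)^{\lceil n/3\rceil-k}\mu R^{\eta}.$$

A whale can have one member pretend to be slow, at a cost of at most a $1/f$ share of its income. So one more slow validator can raise the income of the fast ones by a factor of at most $f/(f-1)$. Yet once $\lceil n/3\rceil$ validators are slow, every quorum is slow and income is necessarily high.

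The hypothesis excludes protocols that destroy value on net through fines. It holds automatically if no validator makes a loss for any $\mu>0$, as one sees by letting $\mu\to0$.

**Corollary 5.2.** Under the hypotheses of Theorem 5.1, suppose that rounds on $\ell^\emptyset$ last at most $K$.

(a) The issuance satisfies $I(\ell^\emptyset)\ge\mu\big((1-1/f)^{\lceil n/3\rceil}R^\eta-K^\eta\big)$.

(b) If the protocol is unsubsidized, then $K\ge R\exp\big(-\frac{\lceil n/3\rceil}{\eta(f-1)}\big)$. For $K<R$ this means
$$f\le1+\frac{\lceil n/3\rceil}{\eta\ln(R/K)}.$$

(c) If the protocol is unsubsidized, there is a network with $c$ validators at mutual latency $1$ on which it cannot guarantee any round time below $3^{-1/\eta}R$.

Part (c) applies already for $f=2$. It shows that responsiveness cannot be measured against the fastest quorum, which is why Definition 3.2 uses the largest latency.

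### 5.2 A matching protocol

Theorem 5.1 suggests that the chain should slow down geometrically as validators become slow. It also suggests that a validator who causes one step of this slowdown should lose almost all its income.

Let $f\le n/6$. Choose a penalty exponent $p\in(0,1]$ and an offset $u\ge0$, and put
$$m=n-c-f+1,\qquad \Lambda=\ln\frac{R+u}{1+u},\qquad p_0=\min\{p,1/\Lambda\}.$$

> **Graded rule.** Given a matrix $\ell$, let $a_{ij}=\ell_{ij}+u$, and rank each row in increasing order.
> - Let $s_i$ be the geometric mean of the $m$ largest entries of row $i$.
> - Let $b_i$ be the geometric mean of its entries of ranks $\lfloor n/2\rfloor+1,\dots,c$.
> - Let $w_i=\prod_{j}(a_{ij}+b_j)^{-p/n}\,a_{ij}^{-p_0/n}$.
> - For $i\ne j$, set $g_{ij}=\dfrac{12\gamma}{p}(s_i+s_j)$ and $F_{ij}=\dfrac{w_iw_j}{g_{ij}^{\gamma}}$.

The pace $s_i$ gives the geometric slowdown. Dividing by $g_{ij}^\gamma$ cancels the direct benefit of a longer round.

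The first factor of the weight $w_i$ charges for every overstatement that affects the pace or allows late sealing. The terms $b_j$ stop a small, tight cluster from taking most of the weight. The second factor is a weak charge on all links, which deters attacks on other validators' weights.

**Theorem 5.3.** Let $\gamma\ge1$, $B=9\cdot4^\gamma$ and $1\le f\le n/6$. Suppose that
$$\frac{\eta\Lambda}{m}+\frac Bn\Big(11+10p\Lambda+\frac{144\eta}{p}\Big)\le\frac1f.\tag{4}$$
Then the scheduled protocol with the graded rule is $f$-whale-proof for every $M\in\mathcal M_\gamma$. Its rounds last at most $(24\gamma/p)(\delta+u)$.

The first term of (4) is the one that Theorem 5.1 forces. The others can be made negligible.

**Theorem 5.4.** For all $\gamma>1$ and $\varepsilon\in(0,1)$ there are constants $K,\alpha_0,R_0>0$ with the following properties.

(a) For all $n$, $R$ and $1\le f\le\alpha_0n$, some payment-free protocol is $f$-whale-proof for every $M\in\mathcal M_\gamma$ and has rounds of length at most
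$$\frac K2\Big(\delta+R\exp\Big(-\frac{(1-\varepsilon)n}{3\eta f}\Big)\Big).$$

(b) If $R\ge R_0$ and $1\le f\le\frac{(1-\varepsilon)n}{3\eta\ln R}$, there is such a protocol that is $K$-responsive.

By Corollary 5.2(b), once $R$ and $n/\ln R$ are large, no unsubsidized $K$-responsive protocol resists whales of size $\frac{(1+\varepsilon)n}{3\eta\ln R}$. To first order, therefore, transfers between validators and knowledge of $\mu$ do not raise the threshold.

## 6 Fairness

Following [ABS25], the *advantage* on a network is $\max_iU_i/\min_iU_i-1$.

A *tenure* is a maximal run of rounds with the same leader. A protocol is *$K$-rotating* if, when everyone follows it, the leader changes infinitely often and tenures last at most $K\delta$. A scheduled protocol never repeats a leader, so it is $K$-rotating whenever it is $K$-responsive.

**Theorem 6.1.** Let $M(x)=\mu x$, and consider a $1$-whale-proof protocol.

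(a) If it is payment-free and $K$-rotating, its advantage on some network is at least $R^{1/K}-1$.

(b) If it is $K$-responsive and draws leaders independently and uniformly, then whatever its payments, every validator $i$ satisfies
$$U_i(\ell^\emptyset)-U_i(\ell^{\{i\}})\ \ge\ \Big(1-\frac1n\Big)\frac{\ln R}{K}\cdot\frac\mu n.$$

A nearby validator can imitate a distant one perfectly while sealing its blocks later. It must therefore earn more than the distant one, and this premium accumulates over all scales from $1$ to $R$. Part (b) shows that under uniform leader election, no reward rule removes the incentive to move closer.

Part (a) is tight up to the constant in the exponent.

**Theorem 6.2.** Let $M(x)=\mu x$, $K\ge24$ and $n\ge36(11+10\ln R)$. There is a payment-free, $K$-rotating, $1$-whale-proof protocol whose advantage on every network is at most $R^{48/K}-1$.

By Theorem 6.1(a), advantage at most $\varepsilon$ requires $K\ge\varepsilon^{-1}\ln R$. In this regime a simpler rule reaches the full Byzantine threshold.

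**Theorem 6.3.** Let $\varepsilon\in(0,1/4]$, $K=24\varepsilon^{-1}\ln R$ and $f=n-c$. Use the schedule rule
$$F_{ij}=1+\varepsilon\Big(1-\frac{\ln\ell_{ij}}{\ln R}\Big),\qquad g_{ij}=K\delta\qquad(i\neq j).$$
The resulting payment-free protocol is $K$-rotating. For every $M\in\mathcal M_1$, it is $f$-whale-proof and has advantage at most $\varepsilon$ on every network.

## 7 Guidance for practice

**The curvature of MEV matters.** With linear MEV, a logarithmic slowdown can replace the subsidy against all whales below one third. With $M(x)=\mu x^{3/2}$ and the same whales, Corollary 5.2(b) limits an unsubsidized protocol to rounds of about $R/e^2$ when $n$ is large. By part (a), running much faster requires issuance of at least about $\mu\sqrt R/e$ per unit time.

**Skipping slow leaders is not enough.** Suppose an unsubsidized protocol keeps full speed until it loses its last fast quorum. Under superlinear MEV and for large $R$, Corollary 5.2(c) shows that a whale of size two can exploit it on some network.

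**Constants.** Our constructions show that the lower bounds have the right form as $R$ grows. Their constants are not suitable for deployment. For example, (4) forces $f\le n/396$ even when $\gamma=1$.

## 8 Conclusion

On fixed metric networks, leader election and pacing can replace block rewards, within limits that we have determined. Under superlinear MEV, responsiveness over a range $R$ of network speeds is possible against a $\Theta(1/\log R)$ share of the stake and no more. Under linear MEV, payment-free responsiveness has an unavoidable fairness cost, which a logarithmic slowdown makes small.

Our protocols do not cover random or changing latencies, or coalitions whose members are in different places. The lower bounds apply to any richer model that contains our networks and deviations. We prove Nash equilibrium, and do not claim subgame perfection or uniqueness. It also remains open whether, under linear MEV, a payment-free rotating protocol can combine constant $K$ with resistance to whales of size $\Omega(n)$.

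## Appendix A. Equilibrium results (Section 4)

**Proof of Lemma 4.1.** By the triangle inequality, a nonce from an outsider $j$ cannot reach the whale and return in less than $2\ell_{kj}$, for $k\in C$. Links inside the whale already have the minimum latency. Links between outsiders are reported correctly. This gives the claims about $\hat\ell$.

*No outsider is removed.* Let $r$ be the earliest round since the last restart with more than $f$ complaints, and suppose its leader $i$ is an outsider. We show that $i$ holds $c$ votes for the parent block by time $\theta_r$. This is immediate if $r$ is the first round after a start or restart.

Otherwise, let $h$ be the previous leader and let $J=\{j:\hat\ell_{hj}\le\hat\rho_h\}$. The set $J$ contains at least $c>f$ outsiders, so one of them did not complain about round $r-1$. That outsider forwarded the block by $\theta_{r-1}+\hat\rho_h$. Hence all outsiders in $J$ voted by $\theta_{r-1}+3\hat\rho_h$.

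The set $J$ intersects the corresponding set for $i$, so $\ell_{hi}\le\hat\rho_h+\hat\rho_i$. The votes therefore reach $i$ by $\theta_{r-1}+5\hat\rho_h+\hat\rho_i$, which is at most $\theta_r$ by (1). So $i$ seals at $\theta_r$ and no outsider complains, a contradiction.

*Income.* There are at most $f$ restarts, and income earned before the last one does not affect the long-run rate. After it, no round has more than $f$ complaints.

Suppose $k\in C$ leads round $r$ after $h$. At least $n-2f$ outsiders $j$ receive the block on time, and for each of them $t_r+\ell_{kj}\le\theta_r+\hat\ell_{kj}$. Thus $t_r\le\theta_r+\lambda_k$. The beacon forces $t_{r-1}\ge\theta_{r-1}$, so the round yields at most $M(\hat g_{hk}+\lambda_k)$.

Each of the at most $f+1$ walks, if continued forever, almost surely has the limiting frequencies of Section 2. Summing the bounds on income and dividing by $\theta_r$ gives (3). ∎

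## Appendix B. Coalition resistance results (Section 5)

### B.1 The lower bound

**Proof of Theorem 5.1.** Let $m_0=n-c+1=\lceil n/3\rceil$. Take a uniformly random set $S$ of size $k$. Let $\varphi_k$ and $\psi_k$ be the expected utilities on $\ell^S$ of a random fast and a random slow validator.

Let $k<m_0$. Any set $C$ of fast validators is a whale. A member $v\in C$ can hold each message to or from another fast validator for an extra time $R-1$. All programs then run exactly as on $\ell^{S\cup\{v\}}$, with the same sealing times and payments. So for $|C|\le f$,
$$\sum_{i\in C}U_i(\ell^{S\cup\{v\}})\le\sum_{i\in C}U_i(\ell^S).$$

There are at least $c\ge f$ fast validators. Average over $S$, $C$ and $v$, first with $|C|=f$ and then with $|C|=1$. This gives
$$(f-1)\varphi_{k+1}+\psi_{k+1}\le f\varphi_k,\qquad\psi_{k+1}\le\varphi_k.$$
Utilities are nonnegative, so both $\varphi_{m_0}$ and $\psi_{m_0}$ are at most $(1-1/f)^{-(m_0-k)}\varphi_k$.

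Now let $|S|=m_0$. Every quorum contains a slow validator and at least one other validator. A block needs time $R$ to reach both, so every round lasts at least $R$. Since $x^\gamma\ge R^\eta x$ for $x\ge R$, and issuance is nonnegative, total utility is at least $\mu R^\eta$. Therefore
$$\mu R^\eta\le(n-m_0)\varphi_{m_0}+m_0\psi_{m_0}\le n(1-1/f)^{-(m_0-k)}\varphi_k.$$
Some set $S$ of size $k$ has total utility at least $(n-k)\varphi_k$, and the theorem follows. ∎

**Proof of Corollary 5.2.** If rounds last at most $K$, the total MEV rate is at most $\mu K^\eta$. Part (a) is the case $k=0$ of the theorem. Part (b) follows from $1-1/f\ge e^{-1/(f-1)}$. For (c), take $k=n-c$. The total utility is then at least $(c/n)\cdot\frac12\mu R^\eta>\mu R^\eta/3$. ∎

### B.2 Two lemmas on the graded rule

The true matrix $a$ obeys the triangle inequality. Write $a_{i,(t)}$ for the $t$-th smallest entry of row $i$, and let $q_i=a_{i,(c+f)}$, which is the $m$-th largest. Then
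$$b_i\le q_i\le s_i,\qquad q_j\le q_k+a_{kj}.\tag{5}$$
The first chain also holds for hatted quantities, so the graded rule satisfies (1). Since $f\le n/6$, we have $m\ge n/6$ and $c-f\ge n/2$. Each $b_i$ is a geometric mean of more than $n/6$ entries.

Let $T=\sum_{i,j}F_{ij}g_{ij}$ and $\nu(i,j)=F_{ij}g_{ij}/T$. This is the share of time spent on the step $(i,j)$ under honest play.

**Lemma B.1.** Each marginal of $\nu$ gives every validator probability at most $B/n$.

*Proof.* Let $\mathrm{med}_i=a_{i,(\lfloor n/2\rfloor+1)}$, and let $o$ minimize it. Put $G=\{k:a_{ok}\le\mathrm{med}_o\}$, so $|G|-1\ge n/3$. Any two majorities intersect, so $a_{oj}\le\mathrm{med}_o+\mathrm{med}_j$ for all $j$. Hence
$$a_{kj}\le3\,\mathrm{med}_j\le3b_j\qquad(k\in G,\ j\in[n]).$$

Fix $k\in G$ and any $j$. For every $l$ we have $a_{kl}+b_l\le4(a_{jl}+b_l)$ and $a_{kl}\le e^\Lambda a_{jl}$. Since $p\le1$ and $p_0\Lambda\le1$, this gives $w_k\ge w_j/(4e)$.

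For $t>n/2$ we also have $a_{k,(t)}\le a_{j,(t)}+a_{kj}\le4a_{j,(t)}$, so $s_k\le4s_j$.

Now $\nu(i,j)$ is proportional to $w_iw_j(s_i+s_j)^{-\eta}$. It follows that $\nu(i,k)\ge\nu(i,j)/(e4^\gamma)$ for $i\notin\{j,k\}$. Summing over $i\ne j$ and $k\in G\setminus\{i\}$ gives
$$1\ge\frac{n}{3e4^\gamma}\sum_{i}\nu(i,j).$$
The lemma follows because $3e<9$ and $\nu$ is symmetric. ∎

Now fix a whale $C$, and take $\hat\ell$, $A$ and $\lambda_k$ from Lemma 4.1. Let $x_{ij}=\ln(\hat a_{ij}/a_{ij})$. It lies in $[0,\Lambda]$ and vanishes unless $i$ or $j$ is in $C$. For $k\in C$ define
$$z_{kj}=\ln\frac{\hat a_{kj}+b_j}{a_{kj}+b_j},\qquad X_k=\frac1n\sum_jx_{kj},\qquad Z_k=\frac1n\sum_jz_{kj}.$$
Note that $z_{kj}$ uses the true $b_j$. Finally, let $H=\frac{12p}{n}\sum_{k\in C}X_k$.

**Lemma B.2.** For every outsider $j$ and every $k\in C$:

(a) $0\le\ln\frac{\hat s_j}{s_j}\le\frac1m\sum_{k'\in C}\min\{\Lambda,3z_{k'j}\}$, and $0\le\ln\frac{\hat s_k}{s_k}\le18Z_k$.

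(b) $0\le\ln\frac{w_j}{\hat w_j}\le H+\frac{2p}n\sum_{k'\in C}x_{k'j}$, and $0\le\ln\frac{w_k}{\hat w_k}-(pZ_k+p_0X_k)\le H$.

(c) $(1+\lambda_k/\hat g_{hk})^\gamma\le e^{pZ_k/2}$ for all $h\ne k$.

*Proof.* (a) The lower bounds hold by monotonicity. For a positive vector $v$, the sum of the $m$ largest values of $\ln v_l$ is at most $m\ln q_i+\sum_l\max\{0,\ln(v_l/q_i)\}$. Equality holds when $v$ is row $i$ of $a$. (This is the standard formula for a tail average [RU00].) Therefore
$$m\ln\frac{\hat s_i}{s_i}\le\sum_l\int_{a_{il}}^{\hat a_{il}}\mathbf 1[t\ge q_i]\,\frac{dt}t.$$

Consider the term of a link $kl$ with $k\in C$, where $i$ is either endpoint. If $t\ge\max\{a_{kl},q_i\}$, then (5) gives $b_l\le q_l\le q_i+a_{kl}\le2t$. Hence $1/t\le3/(t+b_l)$, and the term is at most $3z_{kl}$. It is also at most $\Lambda$.

An outsider's row changes only in the columns of $C$, which gives the first bound. The row of $k$ contributes at most $3nZ_k$, and $m\ge n/6$ gives the second.

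(b) Every order statistic of row $i$ weakly increases, and their logarithmic increases sum to $\sum_lx_{il}$. So $0\le\ln(\hat b_i/b_i)\le\frac6n\sum_lx_{il}$. Since $\sum_{i,l}x_{il}\le2n\sum_{k\in C}X_k$, we get $\frac pn\sum_i\ln(\hat b_i/b_i)\le H$. Now write
$$\frac{\hat a_{il}+\hat b_l}{a_{il}+b_l}=\frac{\hat a_{il}+b_l}{a_{il}+b_l}\cdot\frac{\hat a_{il}+\hat b_l}{\hat a_{il}+b_l}.$$
The second factor lies in $[1,\hat b_l/b_l]$. The first lies in $[1,e^{x_{il}}]$, and equals $e^{z_{il}}$ when $i\in C$. Substituting into the definition of $w_i$ and using $p_0\le p$ gives both claims.

(c) At least $c+f$ indices $l$ have $\hat a_{kl}\le\hat s_k$. At least $c-f\ge n/2$ of them also have $\hat a_{kl}-a_{kl}\ge\lambda_k$. For these, (5) gives $b_l\le q_k+a_{kl}\le2\hat s_k$, and so
$$z_{kl}\ge\frac{\hat a_{kl}-a_{kl}}{\hat a_{kl}+b_l}\ge\frac{\lambda_k}{3\hat s_k}.$$
Thus $Z_k\ge\lambda_k/(6\hat s_k)$, and $\gamma\lambda_k/\hat g_{hk}\le p\lambda_k/(12\hat s_k)\le pZ_k/2$. ∎

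### B.3 The upper bound

**Proof of Theorem 5.3.** The bound on round times follows from $s_i\le\delta+u$.

For $k\in C\cap A$ put $\xi_k=pZ_k/2+p_0X_k$. For $k\in C\setminus A$ put $\xi_k=\infty$. Let
$$d_k=1-e^{-\xi_k},\qquad D=\sum_{k\in C}d_k.$$
We compare (3) with the honest income given by (2). We show that the numerator is at most $1-D/f$ times its honest value, and that the denominator is at least $1-D/f$ times its honest value. The denominator is positive, so this proves the theorem.

*The numerator.* Let $k\in C\cap A$. Since $M(x)/x^\gamma$ is nonincreasing and $\hat g_{hk}+\lambda_k\ge g_{hk}$, Lemma B.2(b) and (c) give
$$\hat F_{hk}M(\hat g_{hk}+\lambda_k)\le\hat w_h\hat w_k\Big(1+\frac{\lambda_k}{\hat g_{hk}}\Big)^{\gamma}\frac{M(g_{hk})}{g_{hk}^\gamma}\le e^{-\xi_k}F_{hk}M(g_{hk}).$$
Members of $C$ have identical rows, so $\sum_hF_{hk}M(g_{hk})$ is the same for all $k\in C$. The numerator is therefore at most $1-D/|C|\le1-D/f$ times its honest value.

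*The denominator.* The denominator equals $T\cdot\mathbb E_\nu[\kappa_{ij}]$, where
$$\kappa_{ij}=\mathbf 1[i,j\in A]\,\frac{\hat w_i\hat w_j}{w_iw_j}\Big(\frac{g_{ij}}{\hat g_{ij}}\Big)^{\eta}.$$
Set $\beta_i=0$ for outsiders and $\beta_k=1$ for removed members. For $k\in C\cap A$ set
$$\beta_k=\min\{1,\ (p+18\eta)Z_k+p_0X_k\}.$$
We have $1-\kappa\le\min\{1,\ln(1/\kappa)\}$ and $\hat g_{ij}/g_{ij}\le\max\{\hat s_i/s_i,\hat s_j/s_j\}$. Lemma B.2(a) and (b) then give
$$1-\kappa_{ij}\le\frac\eta m\sum_{k\in C}\min\{\Lambda,3z_{ki}+3z_{kj}\}+2H+\frac{2p}n\sum_{k\in C}(x_{ki}+x_{kj})+\beta_i+\beta_j.$$
Take expectations, using Lemma B.1, the concavity of the minimum, and $4B+24\le5B$:
$$1-\mathbb E_\nu[\kappa_{ij}]\le\sum_{k\in C}\Big(\frac\eta m\min\{\Lambda,6BZ_k\}+\frac{5B}{n}\,pX_k+\frac{2B}n\beta_k\Big).\tag{6}$$

For $y,y'>0$ and $\xi\in[0,\infty]$,
$$\min\{y,y'\xi\}\le(y+y')\frac{\xi}{1+\xi}\le(y+y')(1-e^{-\xi}),$$
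because for finite $\xi$ the middle expression is a weighted average of $y$ and $y'\xi$. We apply this three times, using $X_k\le\Lambda$ and $p/p_0\le1+p\Lambda$:
$$\min\{\Lambda,6BZ_k\}\le\Big(\Lambda+\frac{12B}p\Big)d_k,\qquad pX_k\le(1+2p\Lambda)d_k,\qquad\beta_k\le\Big(3+\frac{36\eta}p\Big)d_k.$$
Substituting into (6) and using $m\ge n/6$ gives
$$1-\mathbb E_\nu[\kappa_{ij}]\le D\left[\frac{\eta\Lambda}m+\frac Bn\Big(11+10p\Lambda+\frac{144\eta}p\Big)\right]\le\frac Df,$$
where the last step is (4). ∎

**Proof of Theorem 5.4.** Put $\alpha=f/n$ and $\Lambda^*=(1-\varepsilon)/(3\eta\alpha)$. Choose
$$p=\min\Big\{1,\frac{\varepsilon\eta}{10B}\Big\},\qquad u=\frac{R}{e^{\Lambda^*}-1}.$$
Then $\Lambda\le\ln((R+u)/u)=\Lambda^*$. Since $m\ge n/3-f$, the left side of (4), multiplied by $f$, is at most
$$\frac{1-\varepsilon}{1-3\alpha}+\frac\varepsilon3+\alpha B\Big(11+\frac{144\eta}p\Big).$$
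Choose $\alpha_0\le1/6$, depending only on $\gamma$ and $\varepsilon$, so that for $\alpha\le\alpha_0$ this is at most $1$ and $\Lambda^*\ge1$. Then $u\le2Re^{-\Lambda^*}$, and Theorem 5.3 gives (a) with $K=96\gamma/p$.

For (b), take $R_0=\exp(1/(3\eta\alpha_0))$. The hypothesis then gives $\alpha\le\alpha_0$ and $Re^{-\Lambda^*}\le1\le\delta$. ∎

## Appendix C. Fairness results (Section 6)

**Proof of Theorem 6.1.** Fix $i$. Let $\ell^x$ be the network in which $i$ is at latency $x$ from all other validators, who are at mutual latency $1$. Write $V(x)=U_i(\ell^x)$. Take $1\le x<x'\le R$ and let $d=x'-x$.

On $\ell^x$, let $i$ run its program on a clock and beacon feed that lag by $d$.

- A message sent to $i$ at time $t$ arrives at $t+x$. Validator $i$ hands it to the program when the lagging clock reads $t+x'$.
- A message that the program sends at clock reading $t$ leaves at real time $t+d$ and arrives at $t+x'$.

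Every program therefore sees the honest execution on $\ell^{x'}$. By assumption (d), the leaders and payments are those of that execution. However, the blocks of $i$ are sealed $d$ later, so each tenure of $i$ earns an extra $\mu d$. Whale-proofness says that $V(x)$ is at least the value of this deviation.

(a) On $\ell^{x'}$ each tenure earns at most $\mu Kx'$, and there is no other income. Hence
$$V(x)\ge\Big(1+\frac{1-x/x'}K\Big)V(x').$$
Apply this along the points $R^{t/N}$, $t=0,\dots,N$, and let $N\to\infty$. This gives $V(1)\ge R^{1/K}V(R)$.

Total utility is $\mu$ on every network, so we may choose $i$ with $V(1)\le\mu/n$. On $\ell^R$, this validator earns at most $R^{-1/K}\mu/n$, while some validator earns at least $\mu/n$.

(b) On $\ell^{x'}$, rounds occur at rate at least $1/(Kx')$. Almost surely, a fraction $(n-1)/n^2$ of them begin a tenure of $i$. Hence
$$V(x)-V(x')\ge\frac{\mu(n-1)}{n^2K}\Big(1-\frac x{x'}\Big).$$
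Sum along the same points and let $N\to\infty$. ∎

**Proof of Theorem 6.2.** Use the graded rule with $\gamma=1$, $f=1$, $u=0$ and $p=24/K$. Then $B=36$ and $\Lambda=\ln R$, so (4) holds. By Theorem 5.3, the protocol is $1$-whale-proof and $K$-rotating.

By (2), $U_i$ is proportional to $w_i\sum_{h\ne i}w_h$. With $W=\sum_{h\ne i,j}w_h$,
$$\frac{U_i}{U_j}=\frac{w_iw_j+w_iW}{w_iw_j+w_jW}\le\max\Big\{1,\frac{w_i}{w_j}\Big\}\le R^{p+p_0}\le R^{48/K}.\qquad∎$$

**Proof of Theorem 6.3.** Condition (1) holds because $K\ge10$. All gaps equal $g=K\delta$ and all frequencies lie in $[1,1+\varepsilon]$. So the protocol is $K$-rotating, and by (2) its advantage is at most $\varepsilon$.

Fix a whale $C$ with $|C|\le f<n/3$. Let $N=\sum_{k\in C}\sum_hF_{hk}$ and $Y=\sum_{i,j}F_{ij}$. The whale's honest income is $\frac{M(g)}g\cdot\frac NY$, and
$$\frac NY\le\frac{(1+\varepsilon)|C|}n\le\frac5{12}.$$

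Consider a deviation, and reset $\hat F_{ij}$ to $0$ if $i$ or $j$ is removed. Define $\hat N$ and $\hat Y$ accordingly, and let $Q=N-\hat N\in[0,N]$. Frequencies change only on pairs that meet $C$, and they only decrease. Hence $\hat Y\ge Y-2Q>0$.

Each $k\in C\cap A$ has at least $n-2f>n/3$ indices $j$ with $\hat\ell_{kj}-\ell_{kj}\ge\lambda_k$. For each of these,
$$F_{kj}-\hat F_{kj}\ge\frac{\varepsilon}{\ln R}\ln\frac{\hat\ell_{kj}}{\ell_{kj}}\ge\frac{\varepsilon\lambda_k}{\hat\delta\ln R}=\frac{24\lambda_k}{\hat g}.$$
So $Q\ge8n\sum_{k\in C\cap A}\lambda_k/\hat g$. Since $\sum_h\hat F_{hk}\le5n/4$, it follows that
$$\sum_{k\in C\cap A}\frac{\lambda_k}{\hat g}\sum_h\hat F_{hk}\le\frac{5Q}{32}\le\frac Q6.$$

Finally, $M(x)/x$ is nonincreasing and $\hat g\ge g$. So (3) is at most
$$\frac{M(g)}g\cdot\frac{N-5Q/6}{Y-2Q}\le\frac{M(g)}g\cdot\frac NY,$$
where the last step uses $N/Y\le5/12$. ∎
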